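\documentclass[english]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{theorem}{\bf Theorem}
\theoremstyle{remark}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bV}{\mathbb V}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Proj}{\mathsf{Proj}}
\newcommand{\mask}{\mathtt M}
\newcommand{\ff}{\mathrm{ff}}
\newcommand{\loss}{\mathcal L}
\newcommand{\Kpar}{K_{\mathrm{par}}}
\newcommand{\parall}{\varepsilon_{\mathsf{parall}}}
\newcommand{\LSE}{\operatorname{LSE}}
\newcommand{\Clip}{\mathrm{Clip}}
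\newcommand{\pa}{\operatorname{pa}}
\newcommand{\diag}{\operatorname{diag}}

\title{Transformer-Based Masked Diffusion Models Learn\\ Latent Tree Mixtures: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A masked diffusion model (MDM) fills in a blank sequence several tokens at a time, guided by a mask predictor fitted to data.
Wu and Cai recently showed that if the data distribution is close to a mixture of hidden Markov trees, then a sparse transformer trained by empirical risk minimization yields an accurate MDM from polynomially many samples.
We give a short, self-contained proof of their estimation and end-to-end sampling theorems, under the same assumptions and within the same architectural budgets.
The original proof contracts each tree, stores the eliminated factors, and reverses the contraction to recover the posteriors.
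Ours repeats one matrix update $\lceil 2\log_2 L\rceil$ times, where $L$ is the sequence length, and obtains all belief-propagation messages at once.
The statistical half of the argument, originally a localized empirical-process analysis, reduces to the concavity of one scalar function.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}
Masked diffusion models (MDMs) \citep{austin} produce a sequence of $L$ tokens from a vocabulary of size $V$ by starting from blanks and revealing a batch of positions at each step.
The revealed tokens are drawn from a \textit{mask predictor}, typically a transformer fitted to samples from the data distribution $p^\star$.
The output differs from $p^\star$ for two reasons: tokens in a batch are drawn independently, and the predictor is only an estimate.

\citet{wucai} controlled both effects in a single bound.
They compare $p^\star$ with mixtures of $R$ hidden Markov trees having $J$ hidden states.
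Apart from the parallelization error and a misspecification term, they show that $n$ training samples give a KL sampling error of $\widetilde O(L\Kpar/n)$, where
\begin{align}
  \Kpar:=R\big[LJ(J+V)+J^3\big]. \label{eq:Kpar}
\end{align}

The main difficulty is that the trees may have height of order $L$, whereas the capacity bound for transformers allows only polylogarithmic depth.
Wu and Cai overcome this by simulating parallel tree contraction.
Their network eliminates vertices by two different rules and saves the factors that it removes.
It then undoes each elimination, using posteriors of single vertices, edges and triples.
Numerical errors, including those of approximate attention, must be followed through both phases.
We therefore ask:
\begin{center}
\textit{Can the same guarantee, for the same architecture, be derived from a single update rule and elementary inequalities?}
\end{center}

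\subsection{Main contributions}
We answer this question by reproving Theorems~1 and~2 of \citet{wucai} in full.
Four changes account for the simplification.
\begin{itemize}
\item \textbf{One recursion in place of contraction and reconstruction.}
On a binary tree, upward and downward messages obey equations of the same form, each with two inputs.
We follow the larger input of each message, and group the resulting chain by dyadic intervals of \emph{squared} size.
Squaring makes the smaller inputs available by the time they are needed (Lemma~\ref{lem:doubling}).
There is no reverse phase, and the numerical error satisfies the single inequality $\mathrm{err}_{k+1}\le3\,\mathrm{err}_k+\xi$.

\item \textbf{Exact routing.}
The difference of two sigmoid heads copies data between positions with no error (Lemma~\ref{lem:exact}).
We thus need no leakage estimates, no gating circuits, and no bounds on the range of intermediate values.

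\item \textbf{One regularization in place of three.}
Emissions, transitions and mixture weights are smoothed together, and the cost is paid once in joint KL divergence (Lemma~\ref{lem:regular}).

\item \textbf{Jensen's inequality in place of localization.}
One concavity computation (Lemma~\ref{lem:moment}) replaces the variance bound, Bernstein's inequality, peeling and tail integration.
\end{itemize}
No external result on tree contraction, empirical processes or neural-network approximation is invoked.
The logarithmic factor in the bound also improves, from the twentieth power to the eleventh.

\subsection{Related work}
\paragraph{Statistical theory for MDMs.}
The theorems proved here are due to \citet{wucai}, and theirs is the only earlier proof that we know.
We keep several of their ideas: the split into statistical and approximation errors, smoothing by a uniform distribution, one-hot embeddings, log-sum-exp networks run inside feed-forward layers, and a Lipschitz bound in the parameters.
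We also keep their chain-rule comparison of the masked loss with joint KL divergence, which they relate to \citet{chen}, and the sampling decomposition that they take from \citet{licai}.
\citet{sheriff} gives end-to-end guarantees under a different assumption, conditional mixing.

\paragraph{Parallel evaluation on trees.}
The messages below are those of belief propagation \citep{pearl}.
Wu and Cai use such messages in a separate result for shallow trees, where they are computed one level at a time.
Logarithmic-depth evaluation of tree expressions is classical \citep{brent,millerreif}, and related techniques were applied to probabilistic inference by \citet{delcher} and \citet{pennock}.
Making a tree binary by duplicating hidden states is also standard.
Lemma~\ref{lem:doubling} combines heavy paths \citep{sleator} with the doubling of scales of \citet{vsbr}; see \citet{ganardi} for a far more general balancing theorem.
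We claim no novelty for logarithmic depth as such.
What we need is a formulation that has one rule, produces every message, and can be verified in a few lines.

\paragraph{Transformer constructions and fast rates.}
\citet{garnier} implement belief propagation by a transformer with as many layers as the tree has levels, and \citet{jerad} evaluate Boolean formulas with logarithmically many loops.
Subtracting two attention maps to cancel a common background appears in \citet{ye}, and Wu and Cai use exact sigmoid values to load their probability tables.
Our multiplication network is that of \citet{yarotsky}.
Fast rates via exponential moments, and comparisons of divergences under bounded likelihood ratios, are well established; see \citet{zhang} and \citet{grunwald}.

\subsection{Notation}
We write $[m]:=\{1,\ldots,m\}$ and $x_+:=\max\{x,0\}$, and $\Clip_{[a,b]}$ is the projection onto $[a,b]$.
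Scalar functions act entrywise on arrays, $\odot$ is the entrywise product, and $\|\cdot\|$ is the largest absolute entry.
The first column of a matrix $P$ is $P_{\cdot,1}$.
The function $\LSE(x):=\log\sum_je^{x_j}$ is $1$-Lipschitz for $\|\cdot\|$, so log-softmax is $2$-Lipschitz.
The constant $C$ and the constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ are universal, while $\widetilde O(\cdot)$ also hides logarithmic factors.

\section{Preliminaries}
\label{sec:prelim}
The loss, the sampler and the architecture are those of \citet{wucai}.

\subsection{Masked diffusion models}
Let $\bV$ be a vocabulary of size $V$ and let $\mask\notin\bV$ be the mask.
For $x\in\bV^L$ and $U\subseteq[L]$, the sequence $x_U$ equals $x$ on $U$ and $\mask$ elsewhere.
A mask predictor $q$ assigns a distribution $q_i(\cdot\mid c)$ on $\bV$ to each masked position $i$ of each $c\in(\bV\cup\{\mask\})^L$.
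A distribution on $\bV^L$ is regarded as a predictor through its conditional marginals given the unmasked tokens; these are chosen arbitrarily on contexts of probability zero.

A schedule $s=(s_1,\ldots,s_T)$ consists of positive integers with sum $L$.
Put $s_{\max}:=\max_ts_t$ and $j_t:=s_{t+1}+\cdots+s_T$.

\paragraph{Mask predictor training.}
Choose $t$ with probability $s_t/L$, then a uniform subset $U\subseteq[L]$ of size $j_t$, and then a uniform position $I\notin U$.
The loss and the excess risk of a predictor are
\begin{align*}
  \ell_q(x):=-\bE_{U,I}\big[\log q_I(x_I\mid x_U)\big],\qquad
  \loss(q):=\bE_{X\sim p^\star}\big[\ell_q(X)-\ell_{p^\star}(X)\big].
\end{align*}
Given $(U,I,X_U)$, the token $X_I$ has law $p_I^\star(\cdot\mid X_U)$. Hence
\begin{align}
  \loss(q)=\bE\big[\KL\big(p^\star_I(\cdot\mid X_U)\,\|\,q_I(\cdot\mid X_U)\big)\big]
  =\frac1L\sum_{t=1}^Ts_t\,\Delta_{j_t}(q), \label{eq:risk}
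\end{align}
where $\Delta_j(q)\ge0$ denotes the same expected divergence when $U$ is a uniform subset of size $j$.
For a family $(p_\theta)_{\theta\in\Theta}$ of predictors we write $\ell_\theta$ and $\loss(\theta)$.
Given i.i.d.\ samples $X^{(1)},\ldots,X^{(n)}$ from $p^\star$, an empirical risk minimizer (ERM) $\widehat\theta$ is any minimizer of $\sum_j\ell_\theta(X^{(j)})$ over $\Theta$.

\paragraph{Sampling procedure.}
Let $\mathcal S=(S^1,\ldots,S^T)$ be a uniformly random partition of $[L]$ with $|S^t|=s_t$, and put $U^t:=S^{t+1}\cup\cdots\cup S^T$.
For $t=T,\ldots,1$, the sampler draws $Y_i\sim q_i(\cdot\mid Y_{U^t})$ independently for $i\in S^t$.
Given $\mathcal S$, its output has law
\begin{align}
  p_{Y\mid\mathcal S}(x)=\prod_{t=1}^T\prod_{i\in S^t}q_i(x_i\mid x_{U^t}). \label{eq:sampler}
\end{align}
When $q=p^\star$ we call the output $Y^\star$.
The parallelization error is $\parall(p^\star;s):=\bE_{\mathcal S}[\KL(p^\star\,\|\,p_{Y^\star\mid\mathcal S})]$.

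\subsection{Transformer structure}
\paragraph{Transformer block.}
Let $\sigma(x):=1/(1+e^{-x})$.
A block acts on $Z\in\bR^{L\times D}$ by applying, in this order, the layers
\begin{align*}
  \mathsf{Attn}(Z):=Z+\frac1L\sum_{m=1}^M\sigma\big((ZW_Q^m)(ZW_K^m)^\top\big)ZW_V^m,\qquad
  \mathsf{FFN}(Z):=Z+(ZW_1)_+W_2,
\end{align*}
with $W_Q^m,W_K^m,W_V^m\in\bR^{D\times D}$ and $W_1,W_2^\top\in\bR^{D\times D_\ff}$.

\paragraph{Sparse predictor class.}
A masked sequence $c$ is embedded as the matrix whose $i$-th row is $E^{\rm tok}_{c_i}+E^{\rm pos}_i\in\bR^D$, where $E^{\rm tok}$ and $E^{\rm pos}$ are trainable matrices.
We apply $N$ blocks, multiply by $W_{\rm out}\in\bR^{D\times V}$, and clip all entries to $[-G,0]$.
The softmax of row $i$ is $p_{\theta,i}(\cdot\mid c)$.

The class $\Theta(D,N,M,D_\ff,B,S;R_{\rm embed},G)$ imposes three constraints on $\theta$.
Every matrix has Frobenius norm at most $B$, at most $S$ parameters are nonzero, and $\|E^{\rm tok}_v+E^{\rm pos}_i\|_2\le R_{\rm embed}$ for all $v$ and $i$.
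This set is compact, so an ERM exists.

\section{Problem setup: latent tree mixtures}
\begin{definition}[Mixture of hidden Markov trees]
\label{def:mhmt}
Take a tree on $[L]$ with root $o$ and parent map $\pa$.
Generate hidden states in $[J]$ from the root downward by $H_o\sim\nu$ and $H_i\sim A_i(\cdot,H_{\pa(i)})$.
Then generate tokens $X_i\sim B_i(\cdot,H_i)$ independently.
Here $\nu$ and the columns of $A_i\in\bR^{J\times J}$ and $B_i\in\bR^{V\times J}$ are probability vectors.
The law of $X$ is a \emph{hidden Markov tree}.
We denote by $\mathcal M_{J,R}$ the set of mixtures $\sum_{r=1}^R\pi_rq_r$ of such laws, where the tree and all tables may vary with $r$.
\end{definition}

Nothing is assumed about $p^\star$. Its distance from the class is measured by
\[
  \Proj_{J,R}(p^\star):=\inf_{q\in\mathcal M_{J,R}}\KL(p^\star\,\|\,q).
\]

\section{Main results: estimation and sampling guarantees}
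Throughout, $n,L,V\ge3$ and $J,R\ge1$ are integers, and $s$ is any schedule, used for both training and sampling.
Put $\beta:=\log(enLVJR)$.
We work with the budgets
\begin{align}
\begin{gathered}
  N\asymp\beta^3,\qquad M=2R,\qquad S\asymp\Kpar\beta^3,\qquad \log B\asymp\beta,\qquad R_{\rm embed}=\sqrt3,\\
  D\asymp L+R(J^3+JV),\qquad D_\ff\asymp LV+R(J^3+JV),\qquad G=\log(nV),
\end{gathered}
\label{eq:budgets}
\end{align}
where the implicit universal constants are sufficiently large.
These budgets depend only on $(n,L,V,J,R)$.

\subsection{Learning the mask predictor}
The first theorem is proved in Section~\ref{sec:pf-thm1}.

\begin{theorem}[Estimation error]
\label{thm:estimation}
Let $\Theta$ be the transformer class with budgets \eqref{eq:budgets}.
For every distribution $p^\star$ on $\bV^L$, the ERM over $\Theta$ based on $n$ samples satisfies
\begin{align*}
  \bE\big[\loss(\widehat\theta)\big]\le\frac{2s_{\max}}{L}\,\Proj_{J,R}(p^\star)+C\,\frac{\Kpar\,\beta^{11}}{n}.
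\end{align*}
\end{theorem}

\begin{remark}[Comparison of budgets]
Each budget in \eqref{eq:budgets} is at most of the order used by \citet{wucai}.
They take $S\asymp\Kpar\beta^{10}$ and $\log B\asymp\beta^2$, and allow a further factor $\beta^3$ on the term $R(J^3+JV)$ in the widths.
Our proof also covers that larger class.
Proposition~\ref{prop:approx} carries over by padding with zeros, and Proposition~\ref{prop:oracle} then gives the theorem with $\beta^{19}$ in place of $\beta^{11}$.
Their proof gives $\beta^{20}$.
\end{remark}

\subsection{End-to-end sampling guarantees}
The second theorem is deduced from the first in Appendix~\ref{app:sampling}.

\begin{theorem}[Sampling error]
\label{thm:sampling}
In the setting of Theorem~\ref{thm:estimation}, run the sampler with the predictor $p_{\widehat\theta}$. Then
\begin{align*}
  \bE\big[\KL(p^\star\,\|\,p_{Y\mid\mathcal S})\big]
  \le\parall(p^\star;s)+2s_{\max}\Proj_{J,R}(p^\star)+C\,\frac{L\Kpar\,\beta^{11}}{n},
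\end{align*}
where both the training data and $\mathcal S$ are averaged over.
\end{theorem}

\section{Analysis}
Theorem~\ref{thm:estimation} rests on two propositions.

\begin{itemize}
\item \textit{Statistical error.}
The first compares the ERM with the best predictor in the class. It is proved in Appendix~\ref{app:generalization}.

\begin{proposition}[Oracle inequality]
\label{prop:oracle}
For every class $\Theta(D,N,M,D_\ff,B,S;R_{\rm embed},G)$ with $D,N,M,D_\ff,B,S\ge1$ and every $p^\star$,
\begin{align*}
  \bE\big[\loss(\widehat\theta)\big]\le2\min_{\theta\in\Theta}\loss(\theta)
  +C(G+\log V)\,\frac{SN^2\log(nLVMDD_\ff B)}{n}.
\end{align*}
\end{proposition}

\item \textit{Approximation error.}
The second exhibits a good predictor. It is proved in Appendix~\ref{app:approximation}.

\begin{proposition}[Approximation of tree mixtures]
\label{prop:approx}
For the class $\Theta$ with budgets \eqref{eq:budgets} and every $p^\star$,
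\begin{align*}
  \min_{\theta\in\Theta}\loss(\theta)\le\frac{s_{\max}}L\,\Proj_{J,R}(p^\star)+\frac{8L}n.
\end{align*}
\end{proposition}

The construction keeps one $J\times J$ matrix $P(e)$ for each message $e$ of each component, and updates it by
\[
  P(e)\leftarrow P(e)\,\diag\big(P(f)_{\cdot,1}\big)\,P(g)
\]
for suitable messages $f$ and $g$.
Attention fetches the operands, and the feed-forward layers multiply them.
After $\lceil2\log_2L\rceil$ rounds, every message is the first column of its matrix.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:estimation}}
\label{sec:pf-thm1}
Under \eqref{eq:budgets} we have $G+\log V\le2\beta$, $SN^2\lesssim\Kpar\beta^9$ and $\log(nLVMDD_\ff B)\lesssim\beta$.
The last term in Proposition~\ref{prop:oracle} is therefore $O(\Kpar\beta^{11}/n)$.
Bounding the minimum by Proposition~\ref{prop:approx} and using $L\le\Kpar$ proves the theorem.

\section{Discussion}
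The tree structure enters the proof through one fact: all conditionals can be read from $O(L)$ messages per component, each built by bilinear steps from at most $L$ sources.
In particular, both theorems remain true when $\mathcal M_{J,R}$ is enlarged to all mixtures of $R$ binary models in the sense of Appendix~\ref{app:regular}.
One simply skips the first step in the proof of Lemma~\ref{lem:regular}.

Two features of the original result remain.
The term $RJ^3$ in $\Kpar$ is the cost of one matrix product per component, with weights shared by all positions, and we do not know whether it is necessary for trees of arbitrary height.
Also, the guarantee concerns an exact ERM and says nothing about the cost of finding one.

\appendix

\section{Proof of Theorem~\ref{thm:sampling}}
\label{app:sampling}
Condition on the training data and let $q=p_{\widehat\theta}$. By \eqref{eq:sampler},
\[
  \KL(p^\star\,\|\,p_{Y\mid\mathcal S})=\KL(p^\star\,\|\,p_{Y^\star\mid\mathcal S})
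  +\sum_{t=1}^T\sum_{i\in S^t}\bE_{X\sim p^\star}\bigg[\log\frac{p_i^\star(X_i\mid X_{U^t})}{q_i(X_i\mid X_{U^t})}\bigg].
\]
The set $U^t$ is uniform of size $j_t$, and $S^t$ is a uniform subset of size $s_t$ of its complement.
The double sum therefore has mean $\sum_ts_t\Delta_{j_t}(q)=L\,\loss(\widehat\theta)$ over $\mathcal S$, by \eqref{eq:risk}.
The first term on the right has mean $\parall(p^\star;s)$.
It remains to average over the training data and apply Theorem~\ref{thm:estimation}.

\section{Generalization analysis}
\label{app:generalization}
Put $\Gamma:=G+\log V\ge1$ and $\lambda:=1/(2\Gamma+2)$.
Because the logits are clipped, all probabilities predicted by $p_\theta$ are at least $e^{-\Gamma}$, whether or not $\theta$ satisfies the constraints defining $\Theta$.

\subsection{Exponential moment of the excess loss}
\begin{lemma}
\label{lem:moment}
For every $\theta$,
\[
  \bE_{X\sim p^\star}\big[e^{-\lambda(\ell_\theta(X)-\ell_{p^\star}(X))}\big]\le1-\frac\lambda2\loss(\theta).
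\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:moment}.}
The function $\varphi(t):=t^{1-\lambda}+\frac\lambda2t\log t$ is concave on $[0,e^\Gamma]$.
Indeed, for $0<t\le e^\Gamma$,
\[
  \varphi''(t)=\frac\lambda t\Big(\frac12-(1-\lambda)t^{-\lambda}\Big),\qquad
  (1-\lambda)t^{-\lambda}\ge(1-\lambda)(1-\lambda\Gamma)\ge\frac12.
\]
Let $p,q$ be probability vectors with $q\ge e^{-\Gamma}$ entrywise. Jensen's inequality gives
\begin{align}
  \bE_{v\sim p}\big[(q_v/p_v)^\lambda\big]+\frac\lambda2\KL(p\,\|\,q)=\sum_vq_v\,\varphi(p_v/q_v)\le\varphi(1)=1. \label{eq:jensen}
\end{align}
By convexity of the exponential, the expectation in the lemma is at most
\[
  \bE_{X,U,I}\bigg[\bigg(\frac{p_{\theta,I}(X_I\mid X_U)}{p_I^\star(X_I\mid X_U)}\bigg)^{\lambda}\bigg].
\]
Apply \eqref{eq:jensen} conditionally on $(U,I,X_U)$, and then use \eqref{eq:risk}.

\subsection{Capacity of the transformer class}
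\begin{lemma}
\label{lem:net}
Under the assumptions of Proposition~\ref{prop:oracle}, there is a finite set $\Theta_0$ of parameter vectors with
\[
  \log|\Theta_0|\lesssim SN^2\log(nLVMDD_\ff B)
\]
such that each $\theta\in\Theta$ admits $\theta_0\in\Theta_0$ with $\max_x|\ell_\theta(x)-\ell_{\theta_0}(x)|\le1/n$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:net}.}
Let $a$ be a sufficiently large constant power of $LVMDD_\ff B$, and consider parameters with $\|\theta\|,\|\theta'\|\le B$.
An entry of a head is an average, over positions, of a sigmoid times an entry of $ZW_V$.
The argument of the sigmoid is a sum of $D^3$ products of two weights and two entries of $Z$.
Now $|\sigma|\le1$ and $|x_+|\le|x|$, and both functions are $1$-Lipschitz.
Hence each attention layer, each feed-forward layer and the multiplication by $W_{\rm out}$ is a map $F_\theta$ with
\[
  \|F_\theta(Z)\|\le a\|Z\|,\qquad
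  \|F_\theta(Z)-F_{\theta'}(Z')\|\le a\rho^3\big(\|Z-Z'\|+\|\theta-\theta'\|\big)
\]
whenever $\rho\ge\max\{1,\|Z\|,\|Z'\|\}$.
The embedding has entries at most $2B\le a$ in magnitude and is $2$-Lipschitz in $\theta$.
By the first inequality we may take $\rho=a^{2N+1}$ in all $2N+1$ maps.
Iterating the second, and then applying clipping and log-softmax, shows that $\theta\mapsto\ell_\theta(x)$ is $\Lambda$-Lipschitz with $\Lambda=a^{CN^2}$.

Form $\Theta_0$ by rounding every entry of every $\theta\in\Theta$ toward zero to a multiple of $1/(n\Lambda)$.
A rounded vector has at most $Na$ entries, of which at most $S$ are nonzero.
Thus $|\Theta_0|\le\big(Na(2Bn\Lambda+1)\big)^S$, which gives the stated bound.

\subsection{Proof of Proposition~\ref{prop:oracle}}
Let $\widehat\loss(\theta):=\frac1n\sum_j\big(\ell_\theta(X^{(j)})-\ell_{p^\star}(X^{(j)})\big)$ and $\zeta_\theta:=\loss(\theta)-2\widehat\loss(\theta)$.
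Lemma~\ref{lem:moment}, independence and $1-x\le e^{-x}$ give $\bE[e^{\lambda n\zeta_\theta/2}]\le1$ for each fixed $\theta$.
By Lemma~\ref{lem:net} and Jensen's inequality,
\[
  \bE\big[\zeta_{\widehat\theta}\big]\le\frac3n+\bE\Big[\max_{\theta\in\Theta_0}\zeta_\theta\Big]
  \le\frac3n+\frac2{\lambda n}\log\sum_{\theta\in\Theta_0}\bE\big[e^{\lambda n\zeta_\theta/2}\big]
  \le\frac{3+4(\Gamma+1)\log|\Theta_0|}n.
\]
Since $\widehat\theta$ minimizes $\widehat\loss$, we also have $\bE[\widehat\loss(\widehat\theta)]\le\min_{\theta\in\Theta}\loss(\theta)$.
The proposition follows because $\loss(\widehat\theta)=2\widehat\loss(\widehat\theta)+\zeta_{\widehat\theta}$.

\section{Transformer approximation by doubling}
\label{app:approximation}
Appendix~\ref{app:regular} reduces the problem to binary trees with positive tables.
Appendix~\ref{app:doubling} derives the recursion, and Appendix~\ref{app:construction} runs it in a transformer.
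Appendix~\ref{app:pf-approx} concludes.

\subsection{Regularization}
\label{app:regular}
A \emph{binary model} is generated as in Definition~\ref{def:mhmt}, with two changes.
The hidden states live on a rooted tree whose leaves are $1,\ldots,L$ and whose other $L-1$ vertices have two children each, and only the leaves emit tokens.
A mixture of $R$ binary models is \emph{regular} if
\[
  \pi_r\ge\frac1{nR},\qquad \nu(z),\,A_u(z,z')\ge\frac1{nJ},\qquad B_i(v,z)\ge\frac1{nV}
\]
for all entries of all components.

\begin{lemma}
\label{lem:regular}
For every $q^0\in\mathcal M_{J,R}$ there is a regular mixture $q$ such that
\[
  \KL(p^\star\,\|\,q)\le\KL(p^\star\,\|\,q^0)+6L/n.
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:regular}.}
First we rewrite each component as a binary model.
Replace every vertex $i$, having $d\ge0$ children, by a path $i^0\to\cdots\to i^d$ with identity transitions.
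If $j$ is the $k$-th child of $i$, attach $j^0$ to $i^{k-1}$ with transition $A_j$.
Then $i^0,\ldots,i^{d-1}$ have two children each, and $i^d$ is a leaf, which we label $i$ and let emit $X_i$.
The law of $X$ is unchanged.

Next, mix each probability vector with the uniform one, with weights $1-1/n$ and $1/n$.
This is done for $\pi$, for the root laws, and for all columns of the transition and emission tables.
The resulting mixture $q$ is regular.
The probability of a sequence is a sum of products of $3L$ entries: one mixture weight, one root probability, $2L-2$ transitions and $L$ emissions.
Hence $q\ge(1-1/n)^{3L}q^0\ge e^{-6L/n}q^0$ pointwise, and the lemma follows.

\subsection{One recursion for all messages}
\label{app:doubling}
Fix a component of a regular mixture and a masked sequence $c$.
Say that leaf $i$ \emph{agrees} if $c_i\in\{X_i,\mask\}$, and put $B_i(\mask,z):=1$.
The upward and downward messages are the positive vectors in $\bR^J$ given by
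\begin{align*}
  a_u(z)&:=\bP\big[\text{all leaves in the subtree of $u$ agree}\mid H_{\pa(u)}=z\big]\qquad(u\ne o),\\
  b_u(z)&:=\bP\big[H_u=z\text{ and all leaves outside the subtree of $u$ agree}\big].
\end{align*}
We call $b_o=\nu$ and the leaf messages $a_i=A_i^\top B_i(c_i,\cdot)$ the \emph{sources}.
If $u$ has children $u'$ and $u''$, in either order, the Markov property gives
\[
  a_u=A_u^\top(a_{u'}\odot a_{u''})\quad(u\ne o),\qquad
  b_{u'}=A_{u'}(b_u\odot a_{u''}).
\]
Index all $4L-3$ messages by a letter $e$, and write $\mu_e$ for their values.
Every message other than a source then has the form
\begin{align}
  \mu_e=K_e(\mu_{e'}\odot\mu_{e''}) \label{eq:gate}
\end{align}
for two input messages $e',e''$ and a positive $J\times J$ matrix $K_e$ that does not depend on $c$.
For a source, let $K_e$ be the $J\times J$ matrix with first column $\mu_e$ and all other entries equal to $1$.

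Define the \emph{size} of a message by $|e|:=1$ for a source and $|e|:=|e'|+|e''|$ otherwise.
By induction, the size of $a_u$ is the number of leaves in the subtree of $u$, and the size of $b_u$ is one more than the number of leaves outside it.
Thus $|e|\le L$ for all $e$.

\begin{lemma}[Doubling]
\label{lem:doubling}
There are positive $J\times J$ matrices $P_k(e)$, $k\ge0$, with $P_0(e)=K_e$ and the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $|e|^2\le2^k$, then the first column of $P_k(e)$ is $\mu_e$.
\item For each $k$ and $e$, either $P_{k+1}(e)=P_k(e)$, or there are messages $f,g$ such that
\begin{align}
  P_{k+1}(e)=P_k(e)\,\diag\big(P_k(f)_{\cdot,1}\big)\,P_k(g). \label{eq:update}
\end{align}
Which case applies, and the choice of $f$ and $g$, depend only on $k$, $e$ and the tree.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:doubling}.}
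Name the inputs in \eqref{eq:gate} so that $|e'|\ge|e''|$, and put $D_e:=\diag(\mu_{e''})$. Then $\mu_e=K_eD_e\,\mu_{e'}$.
Starting from $e_0:=e$, follow the larger inputs $e_{j+1}:=e_j'$.
The sizes strictly decrease along this chain, which ends at a source.

Call $(0,2^k],(2^k,2\cdot2^k],\ldots$ the intervals of level $k$.
Let $e_t$ be the last member of the chain such that $|e_t|^2$ and $|e|^2$ lie in the same interval of level $k$, and define
\[
  P_k(e):=K_{e_0}D_{e_0}K_{e_1}\cdots D_{e_{t-1}}K_{e_t}.
\]
For $k=0$ we have $t=0$, so $P_0(e)=K_e$.
If $|e|^2\le2^k$, then $e_t$ is the source, and the first column of the product is $K_{e_0}D_{e_0}\cdots K_{e_{t-1}}D_{e_{t-1}}\mu_{e_t}=\mu_e$.
This proves (i).

For (ii), let $\mathcal I$ be the interval of level $k+1$ that contains $|e|^2$.
If $e_t$ is a source or $|e_{t+1}|^2\notin\mathcal I$, then $P_{k+1}(e)=P_k(e)$.
Otherwise put $g:=e_t'$ and $f:=e_t''$.
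Now $|e_t|^2$ lies in the upper half of $\mathcal I$, and $|g|^2$ lies in the lower half.
The chain from $g$ leaves $\mathcal I$ exactly when it leaves the lower half, so
\[
  P_{k+1}(e)=P_k(e)\,\diag(\mu_f)\,P_k(g).
\]
Since $|e_t|=|f|+|g|$ and $|f|\le|g|$,
\[
  2|f|^2\le2|f||g|\le|e_t|^2-|g|^2<2^{k+1}.
\]
By (i), $\mu_f$ is the first column of $P_k(f)$, which gives \eqref{eq:update}.

\subsection{Predictor construction}
\label{app:construction}
We use three tools from Appendix~\ref{app:nn}.
Feed-forward layers can run a ReLU network in every row, and two heads can copy data exactly between rows (Lemma~\ref{lem:exact}).
A small ReLU network approximates $\LSE$ uniformly (Lemma~\ref{lem:lse}).

\begin{lemma}
\label{lem:construction}
For every regular mixture $q$, the class $\Theta$ with budgets \eqref{eq:budgets} contains a parameter $\theta$ such that
\[
  |\log p_{\theta,i}(v\mid c)-\log q_i(v\mid c)|\le2/n
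\]
for all $c$, all masked positions $i$ and all $v\in\bV$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:construction}.}
We run the recursion of Lemma~\ref{lem:doubling} on logarithms for $k_*:=\lceil2\log_2L\rceil$ rounds.
The $R$ components are processed side by side, each with its own coordinates and its own two heads.
Every $\LSE$ is computed to accuracy $\xi:=1/(7nL^4)$.

\paragraph{Initialization.}
The embedding of row $i$ consists of the one-hot code of $i$, the one-hot code of $c_i$, a constant $1$, and work coordinates equal to zero.
Its Euclidean norm is $\sqrt3$.
For each component, every row has four \emph{main registers} of $J^2$ work coordinates.
Assign $a_i$ and $b_i$ to the first and second main registers of row $i$, and assign the other $2L-3$ messages to distinct remaining ones.
Each main register comes with four scratch registers of the same length.

The first block writes $\log K_e$ into the register of each message $e$.
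It also writes the $RJV$ numbers $\log(\pi_rB_{i,r}(v,z))$ into further coordinates of row $i$, where $r$ indexes the components.
For this it uses hidden units equal to the indicators of the events $\{i=j\}$ and $\{i=j,\ c_i=v\}$, for $j\in[L]$ and $v\in\bV\cup\{\mask\}$.
An indicator of the second kind is $(x+y-1)_+$ for two one-hot coordinates $x,y$.
The outgoing weights of these units are the numbers to be written.
Only the $RJ$ entries of the vectors $\log a_{i,r}$ depend on $c_i$, and everything else depends on $i$ alone.
The block therefore has $O(LV)$ hidden units and $O(RLJ(J+V))$ nonzero weights.
By regularity these weights have magnitude $O(\beta)$.

\paragraph{One round.}
In logarithms, \eqref{eq:update} reads
\begin{align}
  \log P_{k+1}(e)_{z,z'}=\LSE_{y\in[J]}\big(\log P_k(e)_{z,y}+\log P_k(f)_{y,1}+\log P_k(g)_{y,z'}\big). \label{eq:log-update}
\end{align}
For all messages $e$ simultaneously, we perform four steps.
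\begin{enumerate}
\item If $e$ is to be updated, copy the main registers of $f$ and $g$ into the first two scratch registers of $e$.
\item Evaluate \eqref{eq:log-update} into the third scratch register.
\item Copy into the fourth scratch register either the third (if $e$ is to be updated) or the main register (if not).
\item Overwrite the main register with the fourth scratch register, and set all four scratch registers to zero.
\end{enumerate}
Steps 2 and 4 apply the same network in every row, so Lemma~\ref{lem:exact}(i) implements them.
In Steps 1 and 3 the targets are initially zero, and the pattern of copies does not depend on $c$.
Group these copies by the places of their source and target registers within a row.
There are $O(1)$ groups per component, and each is one application of Lemma~\ref{lem:exact}(ii).

\paragraph{Output and error control.}
Let $\mathrm{err}_k$ be the largest error in a stored entry of any $\log P_k(e)$.
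Initialization and copying are exact, and $\LSE$ is $1$-Lipschitz. So \eqref{eq:log-update} gives
\[
  \mathrm{err}_0=0,\qquad \mathrm{err}_{k+1}\le3\,\mathrm{err}_k+\xi,\qquad\text{whence}\qquad
  \mathrm{err}_{k_*}\le3^{k_*}\xi/2\le2L^4\xi.
\]
By Lemma~\ref{lem:doubling}(i), row $i$ now holds $\log b_{i,r}$ to this accuracy for every component $r$.
If $i$ is masked, the probability under $q$ that $X_i=v$ and all leaves agree is $\sum_{r,z}\pi_rB_{i,r}(v,z)\,b_{i,r}(z)$.
Therefore
\[
  \log q_i(v\mid c)=\omega_v-\LSE(\omega),\qquad\text{where}\quad
  \omega_v:=\LSE_{r,z}\big(\log(\pi_rB_{i,r}(v,z))+\log b_{i,r}(z)\big).
\]
One more rowwise network computes these $V$ numbers with error at most $2(2L^4\xi+\xi)+\xi\le1/n$, and $W_{\rm out}$ selects them as the logits.
Being an average of emission probabilities, $q_i(v\mid c)$ lies in $[1/(nV),1]=[e^{-G},1]$.
Clipping thus cannot increase the error, and log-softmax at most doubles it.

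\paragraph{Architectural budgets.}
Each $\LSE$ has at most $\max\{RJ,V\}$ inputs, so its network has depth $O(\beta^2)$.
A round uses $4RJ^2$ such networks with $J$ inputs, for a layer size of $O(RJ^3)$.
Its copies use $O(R(L+J^2))$ nonzero weights.
The output network has depth $O(\beta^2)$ and layer size $O(RJV)$.
As there are $k_*\lesssim\beta$ rounds, we obtain $N\lesssim\beta^3$ and
\[
  S\lesssim RLJ(J+V)+\beta R(L+J^3\beta^2)+RJV\beta^2\lesssim\Kpar\beta^3.
\]
Coordinates are reused between rounds, so $D\lesssim L+R(J^3+JV)$ and $D_\ff\lesssim LV+R(J^3+JV)$.
Every weight is $O(L+RJ+V+\beta)$, so every matrix has Frobenius norm $e^{O(\beta)}$.
Padding with zeros places $\theta$ in $\Theta$, because a block with zero weights is the identity.

\subsection{Proof of Proposition~\ref{prop:approx}}
\label{app:pf-approx}
Fix $q^0\in\mathcal M_{J,R}$. Take $q$ from Lemma~\ref{lem:regular} and $\theta$ from Lemma~\ref{lem:construction}.
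Expanding $\KL(p^\star\,\|\,q)$ by the chain rule along a uniformly random ordering of $[L]$ gives
$\KL(p^\star\,\|\,q)=\sum_{j=0}^{L-1}\Delta_j(q)$.
These terms are nonnegative, and the indices $j_t$ in \eqref{eq:risk} are distinct. Hence
\[
  \loss(\theta)\le\loss(q)+\frac2n
  \le\frac{s_{\max}}L\KL(p^\star\,\|\,q)+\frac2n
  \le\frac{s_{\max}}L\KL(p^\star\,\|\,q^0)+\frac{6s_{\max}+2}n.
\]
Use $s_{\max}\le L$ and take the infimum over $q^0$.

\section{Auxiliary neural-network lemmas}
\label{app:nn}
A ReLU network of \emph{depth} $d$ and \emph{layer size} $w$ consists of at most $d$ affine maps separated by $x\mapsto x_+$, each with at most $w$ inputs, $w$ outputs and $w$ nonzero coefficients.
The identity $x=x_+-(-x)_+$ carries a value through a layer.
Up to constant factors, composing networks therefore adds their depths, and running them in parallel adds their layer sizes.
Neither operation introduces coefficients larger than $1$ or than those already present.
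Absolute values, maxima of two numbers and clipping are computed exactly with constant depth and layer size.

\subsection{Exact operations}
\begin{lemma}
\label{lem:exact}
Suppose that row $i$ of $Z$ contains the one-hot code of $i$ and a constant $1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item A ReLU network of depth $d$ and layer size $w$ can be applied in every row, with its output overwriting prescribed work coordinates.
This takes at most $d$ blocks with $O(w)$ hidden units each, $O(w)$ reusable extra coordinates, and $O(dw)$ nonzero weights.
Up to sign, each weight is $1$ or a coefficient of the network.
\item Let $F,F'$ be lists of $w$ work coordinates, and let $\Pi\in\{0,1\}^{L\times L}$ have at most one nonzero entry per row.
Two heads can perform $Z_{\cdot,F'}\leftarrow Z_{\cdot,F'}+\Pi Z_{\cdot,F}$ and change nothing else.
They have $O(L+w)$ nonzero weights, of magnitude at most $4L$.
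\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:exact}.}
For (i), set the attention weights to zero.
Let $y$ be a work coordinate and $h$ an affine function of the row.
A feed-forward layer can add $h_+-y_++(-y)_+$ to $y$, which overwrites $y$ with $h_+$.
Subtracting $(-h)_+$ as well overwrites it with $h$.
Doing this for all outputs at once, we simulate one layer of the network per block.

For (ii), let $W_Q$ and $W_K$ equal $(\log3)\Pi$ and the identity on the position coordinates, and vanish elsewhere.
Then $(ZW_Q)(ZW_K)^\top=(\log3)\Pi$.
Since $\sigma(0)=1/2$ and $\sigma(\log3)=3/4$, the attention matrix is
\[
  \tfrac12\mathbf 1\mathbf 1^\top+\tfrac14\Pi.
\]
Let $W_V$ be $4L$ times the map that sends the coordinates $F$ to $F'$.
The second head has zero query and key matrices and value matrix $-W_V$.
It cancels the term $\frac12\mathbf 1\mathbf 1^\top$, and what remains is the required update.

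\subsection{LSE approximation}
\begin{lemma}
\label{lem:lse}
For $m\ge1$ and $0<\xi\le1/2$, some ReLU network approximates $\LSE$ within $\xi$ on all of $\bR^m$.
It has depth $O(\log^2(em/\xi))$, layer size $O(m)$ and coefficients of magnitude $O(m)$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:lse}.}
Let $k:=\lceil\log_2(4m/\xi)\rceil$ and $\kappa:=2^k$.

\paragraph{Step 1: products.}
Following \citet{yarotsky}, let $\psi(x):=2x-4(x-\frac12)_+$ on $[0,1]$.
Iterating the identity $4x(1-x)=\psi(x)+\psi(x)(1-\psi(x))$ shows that $x-\sum_{j=1}^k4^{-j}\psi^{\circ j}(x)$ is within $4^{-k-1}$ of $x^2$.
Now use $xy=(\frac{x+y}2)^2-(\frac{|x-y|}2)^2$ and clip the result.
This gives an approximate product $[0,1]^2\to[0,1]$ with error at most $\kappa^{-2}$, depth $O(k)$ and constant layer size.

\paragraph{Step 2: exponentials.}
For $u\ge0$,
\[
  (1-u^2/\kappa)\,e^{-u}\le(1-u/\kappa)_+^\kappa\le e^{-u}.
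\]
The left inequality is trivial for $u\ge\kappa$, and otherwise follows from $e^u\ge(1+u/\kappa)^\kappa$ and Bernoulli's inequality.
As $u^2e^{-u}\le1$, the middle term is within $1/\kappa$ of $e^{-u}$.
We compute it by $k$ approximate squarings.
Each at most doubles the previous error and adds $\kappa^{-2}$, so we obtain $e^{-u}$ within $2/\kappa$.

\paragraph{Step 3: logarithms.}
For $y\in[1,m]$, splitting $\int_y^m\mathrm dx/x$ at the integers gives
\[
  \log y=\log m+\sum_{j=2}^m\log(1-u_j),\qquad u_j:=\frac{\Clip_{[0,1]}(j-y)}j\in[0,\tfrac12].
\]
Replace $\log(1-u_j)$ by $-\sum_{l=1}^ku_j^l/l$, at a cost of at most $1/\kappa$.
Compute the powers by successive approximate products while keeping a running sum.
The $l$-th power has error at most $l\kappa^{-2}$, which costs a further $k\kappa^{-2}\le1/\kappa$.
Summing over $j$, we obtain $\log y$ within $2m/\kappa$.

\paragraph{Step 4: composition.}
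Compute $x^*:=\max_jx_j$ exactly by a balanced tree of comparisons. Then
\[
  \LSE(x)=x^*+\log y,\qquad y:=\sum_{j=1}^me^{-(x^*-x_j)}\in[1,m].
\]
Approximate $y$ by Step 2, clip the result to $[1,m]$, and apply Step 3.
The logarithm is $1$-Lipschitz on $[1,m]$, so the total error is at most $4m/\kappa\le\xi$.
Steps 2 and 3 each consist of at most $m$ parallel chains of at most $k$ products.
The depth is therefore $O(k^2)$ and the layer size is $O(m)$, and all coefficients used above are $O(m)$.

\end{document}
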